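\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{polyak}{Polyak's convexity principle}
\newtheorem*{wongkew}{Wongkew's theorem}

\DeclareMathOperator{\ap}{ap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\si}{\sigma}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\cc}{^\circ}
\newcommand{\Nn}{\mathcal N}

\begin{document}

\title{Generalized projections with few convex kernels:\\ optimal degree, smoothness and aperture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
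We study how few closed convex cones can have a convex kernel under a generalized projection. In $\R^n$, $n\ge2$, we construct a strongly convex quartic polynomial for which only $\{0\}$ and $\R^n$ do. The degree four is minimal, and among even polynomials the minimal degree is six. For a smooth strictly convex norm $\si$, halfspaces and hyperplanes also have convex kernels. In a separable Hilbert space of dimension at least three, we show that there may be no further such cones, even if the Hessian of $\si^2/2$ lies between $I/2$ and $2I$ and has any prescribed concave modulus of continuity on the sphere which is weaker than Lipschitz. Under the same Hessian bounds in $\R^n$, $n\ge3$, a Lipschitz constant $L\ge1$ guarantees a proper convex kernel of aperture of order $1/L$, and a polynomial norm of degree $d$ has one of aperture of order $1/d$. For fixed $n$, both orders are optimal.
\end{abstract}

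\section{Introduction}

By Moreau's theorem \cite{M}, the kernel of the Euclidean projection onto a closed convex cone is the polar cone, and so it is convex. Ferreira and N\'emeth \cite{FN} studied the projections $P$ obtained by replacing the Euclidean norm with a strongly quasiconvex function. A.~B.~N\'emeth and S.~Z.~N\'emeth \cite{NN} showed that $P$ and $I-P$ remain mutually polar retractions (see \cite{NN2} for a converse), and asked when $\ker P$, the range of $I-P$, is convex.

For smooth strictly convex norms, \cite{NN} shows that halfspaces have convex kernels, and that all kernels are convex exactly when all meridians of the unit sphere are coherent. A.~B.~N\'emeth \cite{N1,N2} extended this to uniformly convex, uniformly smooth spaces, and showed that from dimension three on the condition characterizes inner product spaces. A nonconvex kernel had been found earlier by Khan, Kong and Li \cite{KKL}.

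These results tell us when at least one kernel is nonconvex. They leave room for positive results about smaller classes of cones, such as the power cones of \cite[Theorem 4]{NN}. We determine how much of this can be expected from the regularity of the generating function alone.

Without homogeneity nothing can be expected. For every $n\ge2$ there is a strongly convex polynomial of degree four on $\R^n$, and an even one of degree six, for which only $\{0\}$ and $\R^n$ have convex kernels. Neither degree can be lowered (Theorem \ref{poly}).

For norms we work in dimension at least three, and assume that the Hessian of $\si^2/2$ lies between $I/2$ and $2I$. If this Hessian is Lipschitz on the sphere, then a convexity principle of Polyak \cite{P} provides narrow convex kernels. In a separable Hilbert space we show that no weaker concave modulus of continuity guarantees anything beyond halfspaces and hyperplanes (Theorem \ref{threshold}). In $\R^n$ we also find the order of the aperture which can be guaranteed. It is $1/L$ if the Lipschitz constant is $L\ge1$, and $1/d$ if $\si^d$ is a polynomial (Theorem \ref{rate}).

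The closest earlier negative result concerns subspaces. If a subspace has a convex kernel, then $I-P$ is a contractive linear projection. Bosznay and Garay \cite{BG} proved that a typical norm on $\R^n$, $n\ge3$, has no such projection of rank between $2$ and $n-1$. The threshold found here comes from the curved cones, to which their theorem does not apply. Our constructions use two classical ideas: lacunary series of Weierstrass type, and the invariance of sets under the flows of a control system (see \cite{J}).

Section 2 fixes the terminology. Section 3 treats nonhomogeneous polynomials. Section 4 contains the positive result for norms, and Section 5 an obstruction to the convexity of a kernel. These are combined in Section 6 to obtain the smoothness threshold, and in Section 7 to obtain the optimal apertures.

\section{Terminology}

Let $(E,\lng\cdot,\cdot\rng)$ be a real Hilbert space with norm $|\cdot|$. Unit vectors, balls and angles refer to this norm. The standard basis of $\R^n$ is $e^1,\dots,e^n$. The \emph{polar} of a closed convex cone $C$ is
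\[C\cc=\{y:\lng y,c\rng\le0\ \ \forall c\in C\},\]
and $C^{\circ\circ}=C$.

A continuous function $\varphi$ is \emph{strongly quasiconvex} if
\[\varphi(tx+(1-t)y)<\max\{\varphi(x),\varphi(y)\}\qquad(x\ne y,\ 0<t<1).\]
It has at most one minimizer on each convex set. We call it \emph{admissible} if also $\varphi\ge0$ and $\varphi(0)=0$. The \emph{$\varphi$-projection} $P_C^\varphi x$ is the minimizer of $c\mapsto\varphi(x-c)$ on $C$. Its kernel, which we also call the \emph{kernel of $C$}, is
\[\ker P^\varphi_C=\{x:\varphi(x)\le\varphi(x-c)\ \ \forall c\in C\}.\]
If $\varphi$ is convex and differentiable, then the first order optimality condition gives (compare \cite[Theorem 5]{FN})
\begin{equation}\label{ker}
\ker P_C^\varphi=\{x:\nabla\varphi(x)\in C\cc\}.
\end{equation}

All norms $\si$ on $E$ will be smooth, strictly convex and equivalent to $|\cdot|$. We put $H=\si^2/2$ and $J=\nabla H$. The duality map $J$ is an odd, homogeneous bijection of $E$, and its inverse is norm-to-weak continuous. By \eqref{ker},
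\[\ker P^\si_C=J^{-1}(C\cc).\]

The cones $\{0\}$, $E$, the closed halfspaces and the closed hyperplanes will be called \emph{trivial}. Thus $C$ is trivial if and only if $C\cc=E$ or $C\cc$ lies in a line. Trivial cones have convex kernels for every norm.

\begin{definition}
The class $\Nn$ consists of the norms for which $H$ is of class $C^2$ on $E\setminus\{0\}$ and $\frac12I\le H''\le2I$ there.
\end{definition}

Every even, $2$-homogeneous function $H$ with these properties comes from a norm. For $\si\in\Nn$, both $J$ and $J^{-1}$ are $2$-Lipschitz. Euler's identity reads $H''(x)x=Jx$.

\begin{definition}
The \emph{aperture} $\ap(A)\in[0,\pi/2]$ of a cone $A$ is the supremum of the angles between lines spanned by nonzero vectors of $A$, with $\ap(\{0\})=0$. For a norm $\si$ put
\[\ap(\si)=\sup\{\ap(\ker P^\si_C):\ C\ne\{0\},\ \ker P_C^\si\text{ is convex}\}.\]
\end{definition}

Hence $\ap(\si)=0$ if and only if the trivial cones are the only ones with convex kernel. We shall use the following two results, from \cite{P} and \cite{W}.

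\begin{polyak}
Let $F$ be a map between Hilbert spaces whose derivative is $L$-Lipschitz on the ball $|v|\le r$. Suppose that $|F'(0)^*y|\ge\nu|y|$ for all $y$, where $\nu>0$. If $\rho<\min\{r,\nu/(2L)\}$, then the image of the ball $|v|\le\rho$ is convex.
\end{polyak}

\begin{wongkew}
Let $q$ be a nonzero polynomial on $\R^n$ of degree at most $D$, and let $0<\rho\le1/D$. The points of a unit cube within distance $\rho$ of the zero set of $q$ form a set of volume at most $C_nD\rho$, where $C_n$ depends only on $n$.
\end{wongkew}

\section{Projections generated by polynomials}

In this section $n\ge2$. We begin with the degrees which are too small for an example.

\begin{proposition}\label{low}
If $\varphi$ is an even admissible polynomial of degree at most four, then the kernel of some halfspace is a ray.
\end{proposition}

\begin{proof}
Write $\varphi=p_2+p_4$ with forms of degrees $2$ and $4$. Both are nonnegative. If $p_2$ is positive definite, let $u$ be a critical point of $p_4$ on $\{p_2=1\}$. Then $\nabla p_4(u)=2p_4(u)\nabla p_2(u)$. Otherwise take $u\neq0$ with $\nabla p_2(u)=0$, so that $p_4(u)=\varphi(u)>0$. In both cases the vectors $\nabla\varphi(tu)$, $t>0$, are positive multiples of a single vector $\nu$ with $\lng\nu,u\rng=1$.

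Let $C=\{c:\lng\nu,c\rng\le0\}$. A point $x$ lies in $\ker P_C^\varphi$ if and only if it minimizes $\varphi$ on $\{z:\lng\nu,z\rng\ge t\}$, where $t=\lng\nu,x\rng$. For $t\le0$ the minimizer is $0$. For $t>0$ it is $tu$, because by quasiconvexity the open set $\{\varphi<\varphi(tu)\}$ lies in $\{z:\lng\nu,z\rng<t\}$. Hence $\ker P^\varphi_C=\R_+u$.
\end{proof}

Let $s\in\{1,2\}$, and let $p$ and $q$ be forms of degrees $s+2$ and $2s+2$. For $\ve>0$ put
\begin{equation}\label{phi}
\varphi_\ve(x)=\frac{|x|^2}2+\frac{|x|^{2s+2}}{2s+2}+\ve^2p(x)+\ve^3q(x).
\end{equation}
The Hessian of $\varphi_\ve$ is at least $(1-O(\ve^2))(1+|x|^{2s})I$. So for small $\ve$ this polynomial is strongly convex and admissible. Consider the vector fields
\[V_\pm(x)=\pm\frac{\nabla p(x)}{|x|^s},\qquad V_0(x)=-\frac{\nabla q(x)}{|x|^{2s}},\]
extended by $0$ at the origin. They are positively homogeneous and globally Lipschitz. A set is \emph{invariant} under a field if the flow maps it into itself for all positive times.

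\begin{lemma}\label{flow}
Suppose that, for a sequence $\ve\to0$, there are closed convex cones $C_\ve\ne\{0\},\R^n$ such that $\ker P^{\varphi_\ve}_{C_\ve}$ is star-shaped with respect to $0$. Then some closed convex cone $K\ne\{0\},\R^n$ is invariant under $V_+$, $V_-$ and $V_0$.
\end{lemma}

\begin{proof}
Let $K_\ve=C_\ve\cc$, $\alpha(t)=t/(1+t^2)$ and $\beta(t)=t^2/(1+t^2)$. For $|u|=1$ and $t>0$, the vector $\nabla\varphi_\ve(t^{1/s}u)$ is a positive multiple of
\[g_t(u)=u+\ve^2\alpha(t)\nabla p(u)+\ve^3\beta(t)\nabla q(u).\]
By \eqref{ker} and the hypothesis, $g_t(u)\in K_\ve$ implies $g_{t'}(u)\in K_\ve$ for $0<t'<t$.

The self-map $g_t/|g_t|$ of the sphere is within $O(\ve^2)$ of the identity, uniformly in $t$. It therefore has degree one and is onto. Given a unit vector $k\in K_\ve$, choose $u$ with $g_t(u)=\tau k$, $\tau>0$. Then $u=k+O(\ve^2)$ and $\tau=1+O(\ve^2)$. So $K_\ve$ contains
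\[\frac{g_{t'}(u)}\tau=k+\ve^2\bigl(\alpha(t')-\alpha(t)\bigr)\nabla p(k)+\ve^3\bigl(\beta(t')-\beta(t)\bigr)\nabla q(k)+O(\ve^4),\]
where the error is uniform in $k$, $t$ and $t'$. Take $(t,t')=(1/\ve,1)$, $(1,\ve)$ and $(1/\ve,\ve)$, and note that $\alpha(1/\ve)=\alpha(\ve)$. We obtain points of $K_\ve$ of the form
\[k+\tfrac12\ve^2V_\pm(k)+O(\ve^3),\qquad k+\ve^3V_0(k)+O(\ve^4).\]

Let $\Phi$ be the flow of one of the three fields, and let $h$ be the corresponding step, $\ve^2/2$ or $\ve^3$. By homogeneity,
\[\dist(\Phi_hk,K_\ve)=O(\ve h|k|)\qquad(k\in K_\ve).\]
The map $\Phi_h$ has Lipschitz constant $1+O(h)$. Iterating, we get $\dist(\Phi_{Nh}k,K_\ve)=O(\ve|k|)$ as long as $Nh$ stays bounded.

Pass to a subsequence along which $K_\ve$ converges to a closed convex cone $K$, in the Hausdorff metric on the unit ball. The last estimate shows that $K$ is invariant. Each $K_\ve$ contains a unit vector and lies in a halfspace, and so the same is true of $K$.
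\end{proof}

\begin{theorem}\label{poly}
Let $n\ge2$. There is a strongly convex admissible polynomial $\varphi$ of degree four on $\R^n$ such that, for every closed convex cone $C\ne\{0\},\R^n$, the set $\ker P_C^\varphi$ is not star-shaped with respect to $0$, and hence is not convex. There is also an even such polynomial of degree six.

For every admissible polynomial of degree less than four, and for every even one of degree less than six, some halfspace has a convex kernel.
\end{theorem}

\begin{proof}
An admissible polynomial of degree less than four is a quadratic form. So the last assertion follows from Proposition \ref{low}.

For the examples we take \eqref{phi} with small $\ve$. By Lemma \ref{flow}, it suffices to choose $p$ and $q$ so that every invariant closed convex cone $K\ne\{0\}$ equals $\R^n$. Two positively homogeneous fields whose difference is radial induce the same flow on rays, so radial terms can be ignored. Let $D=\diag(1,\dots,n)$ and $a=e^1+\dots+e^n$.

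\emph{Degree four.} Let $s=1$ and
\[p=|x|^2\lng a,x\rng,\qquad q=\tfrac12|x|^2\lng Dx,x\rng.\]
Then $K$ is invariant under the fields $\pm|x|a$ and $-Dx$. Since $a$ is not an eigenvector of $\exp(-D)$, there is a vector $k\in K\setminus\R a$. The flows of $\pm|x|a$ carry $k$ along the whole line $k+\R a$. Hence $\pm a\in K$, and so $\pm\exp(-jD)a\in K$ for $j=0,\dots,n-1$. The vectors $\exp(-jD)a$ have a nonzero Vandermonde determinant. Thus $K=\R^n$.

\emph{Degree six.} Let $s=2$ and
\[p=\tfrac12|x|^2\lng Dx,x\rng,\qquad q=x_1\sum_{j\ge2}x_j^5-x_1^5\sum_{j\ge2}x_j.\]
Now $\exp(tD)K\subseteq K$ for all real $t$. Let $k\in K\setminus\{0\}$, and let $k_j$ be its first or its last nonzero coordinate. Letting $t\to\mp\infty$, we get $\sign(k_j)e^j\in K$.

The field $V_0$ is odd, $V_0(e^j)=-e^1$ for $j\ge2$, and $V_0(e^1)=e^2+\dots+e^n$. Follow its flow for a short time and apply the preceding observation. For $\theta=\pm1$ and $j\ge2$ this gives
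\[\theta e^j\in K\implies-\theta e^1\in K,\qquad \theta e^1\in K\implies\theta e^n\in K.\]
Since $K$ contains some $\theta e^j$, it contains both $e^1$ and $-e^1$. Flowing from these two points, we find a vector without zero coordinates in the subspace $K\cap(-K)$. This subspace is invariant under $\exp(D)$, so it is $\R^n$.
\end{proof}

\section{Norms with a Lipschitz Hessian}

From now on $\dim E\ge3$. In contrast with Theorem \ref{poly}, a sufficiently regular norm always has nontrivial cones with convex kernel.

\begin{proposition}\label{pos}
Let $\si$ be a norm on $E$ and $e$ a unit vector.
\begin{enumerate}
\item[(i)] If $H''$ exists and is Lipschitz near $e$, and $H''(e)$ is invertible, then $\ap(\si)>0$.
\item[(ii)] If $\si\in\Nn$, $L\ge8$, and $H''$ is $L$-Lipschitz on the ball with center $e$ and radius $1/L$, then $\ap(\si)\ge c/L$ with an absolute constant $c>0$.
\end{enumerate}
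\end{proposition}

\begin{proof}
For small $v\in(Je)^\perp$ put
\[F(v)=\frac{J(e+v)}{\lng J(e+v),e\rng}-e\in e^\perp.\]
Since $\lng H''(e)v,e\rng=\lng v,Je\rng$, we have $F'(0)v=H''(e)v/\lng Je,e\rng$, and $F'(0)$ is an isomorphism of $(Je)^\perp$ onto $e^\perp$. By Polyak's principle, $F$ maps the ball $|v|\le\rho$ onto a convex set for small $\rho>0$.

In case (ii), $|F'(0)v|\ge|v|/4$. For $|v|\le1/L$ the denominator of $F$ is at least $1/4$, so $F'$ has Lipschitz constant $O(L)$ there. We can thus take for $\rho$ an absolute multiple of $1/L$.

Let $A$ be the closed convex cone generated by $\{e+v:v\perp Je,\ |v|\le\rho\}$. Then $J(A)$ is a convex cone different from $E$. It is closed, because $A$ is weakly closed and $J^{-1}$ is norm-to-weak continuous. Therefore $C=J(A)\cc\ne\{0\}$ has kernel $A$. Taking $v$ orthogonal to both $e$ and $Je$, we see that $\ap(A)\ge\arctan\rho$.
\end{proof}

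\begin{remark}
In $\R^n$, the Hessian of a $C^2$ function $H=\si^2/2$ is positive definite at a minimizer of $\si$ on the unit sphere. So $\ap(\si)>0$ whenever $H''$ is Lipschitz on that sphere, whether or not $\si\in\Nn$.
\end{remark}

\section{An obstruction to the convexity of the kernel}

For a unit vector $\xi$, let $\vt_\xi(x)$ be the angle between $x\neq0$ and $\xi$. If $x\notin\R\xi$ and $\xi_x$ is the orthogonal projection of $\xi$ onto $x^\perp$, then
\[\nabla\vt_\xi(x)=-\frac{\xi_x}{|x|\,|\xi_x|}.\]
For an even integer $\lambda\ge2$ define the \emph{wave}
\[f_{\xi,\lambda}(x)=\lambda^{-2}|x|^2\cos\bigl(\lambda\vt_\xi(x)\bigr)=\lambda^{-2}|x|^2\,T_\lambda\!\left(\frac{\lng\xi,x\rng}{|x|}\right),\]
where $T_\lambda$ is the Chebyshev polynomial. It is even, $2$-homogeneous and $C^\infty$ off the origin. On each great circle, $\cos(\lambda\vt_\xi)$ is a trigonometric polynomial of degree at most $\lambda$, bounded by $1$. Bernstein's inequality, applied in each two-dimensional subspace, and polarization give an absolute constant $c_0$ such that
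\begin{equation}\label{bern}
\|f^{(i)}_{\xi,\lambda}(x)\|\le c_0\lambda^{i-2}|x|^{2-i},\qquad i=0,1,2,3.
\end{equation}

For a real function $g$ on a convex set $\Omega$ put
\[\Delta(g,\Omega)=\sup\bigl|g((1-\theta)z+\theta z')-(1-\theta)g(z)-\theta g(z')\bigr|,\]
the supremum being over $z,z'\in\Omega$ and $\theta\in[0,1]$. This quantity is subadditive in $g$ and vanishes for affine $g$. It is at most $2\sup|g|$, and at most $(\diam\Omega)^2\sup\|g''\|$. Hence, if $|b|=1$ and $\Omega\subseteq\{1/2\le|x|\le2\}$, then
\begin{equation}\label{gap}
\Delta(\lng\nabla f_{\xi,\lambda},b\rng,\Omega)\le\min\left\{\frac{4c_0}\lambda,\ 2c_0\lambda(\diam\Omega)^2\right\}.
\end{equation}

The next lemma compares a segment in $C\cc$ with a segment in the kernel of $C$. If a path in a convex kernel passes through two troughs of a wave, then the segment between them stays in the kernel and passes through a crest.

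\begin{lemma}\label{wave}
Let $\xi$ and $b$ be unit vectors, let $x_0\notin\R\xi$ be a unit vector, and put $\beta=\lng\nabla\vt_\xi(x_0),b\rng$. For each $k$, let $J_k$ be the duality map of a norm in $\Nn$, and let $B_k$ be a closed convex cone such that $A_k=J_k^{-1}(B_k)$ is convex. Suppose that $b_k\in B_k\cc$, $x_k,x_k'\in A_k$ and even integers $\lambda_k\to\infty$ satisfy
\begin{gather*}
b_k\to b,\qquad x_k\to x_0,\qquad x_k'\to x_0,\\
\lng J_kx_k,b_k\rng=0,\qquad\lambda_k|\vt_\xi(x_k')-\vt_\xi(x_k)|\ge4\pi.
\end{gather*}
Let $\Omega_k$ be the closed ball with center $x_k$ and radius $4|x_k'-x_k|$. Then, for any $\ve_k>0$,
\begin{equation}\label{obs}
|\lng J_kx_k',b_k\rng|+\Delta\bigl(\lng J_k-\ve_k\nabla f_{\xi,\lambda_k},b_k\rng,\Omega_k\bigr)\ge(2|\beta|-o(1))\frac{\ve_k}{\lambda_k}.
\end{equation}
\end{lemma}

\begin{proof}
Put $g=\lng J_k\,\cdot\,,b_k\rng$ and $h=|g(x_k')|$. The path $\Gamma=J_k^{-1}([J_kx_k,J_kx_k'])$ lies in $A_k\cap\Omega_k$. We have $g\ge-h$ on $\Gamma$ and $g\le0$ on $A_k$.

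The values of $\lambda_k\vt_\xi$ on $\Gamma$ fill an interval of length at least $4\pi$. So there are $z,z'\in\Gamma$ at which these values are $\tau$ and $\tau+2\pi$, where $\beta\sin\tau=|\beta|$. At some point $z''=(1-\theta)z+\theta z'$ of $[z,z']$ the value is $\tau+\pi$. Since $A_k$ is convex, $z''\in A_k$, and therefore
\[g(z'')-(1-\theta)g(z)-\theta g(z')\le h.\]
On the other hand, uniformly on $\Omega_k$,
\[\lng\nabla f_{\xi,\lambda_k},b_k\rng=\lambda_k^{-1}\bigl(-\beta\sin(\lambda_k\vt_\xi)+o(1)\bigr).\]
So the same combination of the values of $\ve_k\lng\nabla f_{\xi,\lambda_k},b_k\rng$ at $z''$, $z$, $z'$ equals $(2|\beta|+o(1))\ve_k/\lambda_k$. Subtraction gives \eqref{obs}.
\end{proof}

\section{The smoothness threshold}

To apply Lemma \ref{wave}, we need a nonradial curve in $C\cc$ which stays close to a supporting hyperplane. The following argument does not require interior points.

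\begin{lemma}\label{curve}
Let $B\ne E$ be a closed convex cone which does not lie in a line. Then there are $y_0\in B\setminus\{0\}$, a unit vector $b\in B\cc$ with $\lng b,y_0\rng=0$, a vector $w\notin\R y_0$, and points $y_t\in B$ such that
\[y_t=y_0+tw+o(t),\qquad\lng b,y_t\rng=O(t^2)\qquad(t\to0).\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $B$ with respect to $|\cdot|$, and let $U=E\setminus(B\cup B\cc)$. This open set is nonempty, because $E\setminus\{0\}$ is connected. We have $\Pi z\ne0$ on $U$.

We claim that $\Pi z/|\Pi z|$ is not locally constant on $U$. Otherwise it equals a fixed vector $e$ on a component $U_0$ of $U$. The set $E\setminus B\cc$ is the union of the halfspaces $\{z:\lng y,z\rng>0\}$, $y\in B\setminus\{0\}$. Two of these meet whenever their normals are independent, and $B$ contains two independent vectors. So this open set is connected. Since $\dim E\ge3$, the set $G=E\setminus(B\cc\cup\R e)$ is connected too, and it meets $U_0$.

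If $z\in G$ is in the closure of $U_0$, then $\Pi z\in\R e$. Thus $z\ne\Pi z$, so $z\in U$, and hence $z\in U_0$. It follows that $G\subseteq U_0$. But then $B\cap G=\emptyset$, that is, $B\subseteq\R e$. This contradiction proves the claim.

So $\Pi z/|\Pi z|$ is nonconstant on some segment in $U$. A Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative. Hence there are $z\in U$ and $c\in E$ such that $y_t=\Pi(z+tc)$ has a derivative $w\notin\R y_0$ at $t=0$.

By Moreau's theorem, $\nu_t=z+tc-y_t$ is the projection of $z+tc$ onto $B\cc$, and $\lng\nu_t,y_t\rng=0$. Both projections are $1$-Lipschitz, so
\[0\ge\lng\nu_0,y_t\rng\ge\lng\nu_0,y_t\rng+\lng\nu_t,y_0\rng=-\lng\nu_t-\nu_0,y_t-y_0\rng\ge-|c|^2t^2.\]
Since $z\notin B$, we can take $b=\nu_0/|\nu_0|$.
\end{proof}

A \emph{modulus} is a continuous, concave, nondecreasing function $\mu:\R_+\to\R_+$ which vanishes exactly at $0$.

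\begin{theorem}\label{threshold}
Let $E$ be a separable Hilbert space with $3\le\dim E\le\infty$, and let $\mu$ be a modulus. The following assertions are equivalent:
\begin{enumerate}
\item[(i)] There is a norm $\si\in\Nn$ for which only the trivial cones have convex kernels, and which satisfies
\[\|H''(u)-H''(v)\|\le\mu(|u-v|)\qquad(|u|=|v|=1);\]
\item[(ii)] $\mu(t)/t\to\infty$ as $t\to0^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\implies$(ii). The function $\mu(t)/t$ is nonincreasing. If (ii) fails, it is bounded. Then the $0$-homogeneous map $H''$ is locally Lipschitz off the origin, and Proposition \ref{pos} gives $\ap(\si)>0$.

(ii)$\implies$(i). Let $(\xi_k)$ run through a countable dense set of unit vectors, taking each value infinitely often. Choose even integers $\lambda_k\to\infty$ inductively, so large that $\mu(1/\lambda_k)\le1$ and the numbers
\[\ve_k=\frac{2^{-k}\mu(1/\lambda_k)}{2c_0}\]
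satisfy
\begin{equation}\label{lac}
\ve_k\lambda_k\ge k\Bigl(1+\sum_{j<k}\ve_j\lambda_j\Bigr),\qquad\frac{\ve_{k+1}}{\lambda_{k+1}}\le2^{-k}\frac{\ve_k}{\lambda_k}.
\end{equation}
The first condition can be met because of (ii). Put
\[H(x)=\frac{|x|^2}2+\sum_{k\ge1}\ve_kf_{\xi_k,\lambda_k}(x).\]
By \eqref{bern}, $H$ is $C^2$ off the origin and $\|H''-I\|\le1/2$. So $H$ defines a norm $\si\in\Nn$. For unit vectors $u,v$ at distance $t$, \eqref{bern} and the concavity of $\mu$ give
\[\|f''_{\xi,\lambda}(u)-f''_{\xi,\lambda}(v)\|\le2c_0\min\{1,\lambda t\}\le2c_0\frac{\mu(t)}{\mu(1/\lambda)}.\]
Summation yields $\|H''(u)-H''(v)\|\le\mu(t)$.

Suppose that a nontrivial cone $C$ has a convex kernel. Apply Lemma \ref{curve} to $B=C\cc$, and rescale the curve so that $x_0=J^{-1}y_0$ is a unit vector. Then
\[x(t):=J^{-1}y_t=x_0+tv+o(t),\qquad v=H''(x_0)^{-1}w.\]
Since $H''(x_0)x_0=y_0$, we have $v\notin\R x_0$. Since $\lng b,y_0\rng=0<\lng x_0,y_0\rng$, we also have $b\notin\R x_0$. Hence some unit vector in $x_0^\perp$ is orthogonal neither to $b$ nor to $v$. Approximating it, we find a vector $\xi\notin\R x_0$ in our dense set with
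\[\beta=\lng\nabla\vt_\xi(x_0),b\rng\ne0,\qquad\gamma=\lng\nabla\vt_\xi(x_0),v\rng\ne0.\]

Consider the indices $k$ with $\xi_k=\xi$, and put $t_k=5\pi/(|\gamma|\lambda_k)$. For large $k$, Lemma \ref{wave} applies with $J_k=J$, $B_k=B$, $b_k=b$, $x_k=x_0$ and $x_k'=x(t_k)$. Here $\diam\Omega_k=O(1/\lambda_k)$. By Lemma \ref{curve} and \eqref{gap}, the left side of \eqref{obs} is
\[O\Bigl(\lambda_k^{-2}+\lambda_k^{-2}\sum_{j<k}\ve_j\lambda_j+\sum_{j>k}\frac{\ve_j}{\lambda_j}\Bigr).\]
By \eqref{lac} this is $o(\ve_k/\lambda_k)$, which contradicts $\beta\ne0$.
\end{proof}

\begin{remark}
Taking $\mu(t)=t\log(1/t)$ near $0$, we obtain a single norm which is $C^{2,\alpha}$ off the origin for every $\alpha<1$, and for which only the trivial cones have convex kernels. For such norms the halfspace theorem \cite[Theorem 5]{NN} extends to no nontrivial cone. In particular, every minimal wedge has a nonconvex kernel.
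\end{remark}

\begin{remark}
Both restrictions on $E$ are needed. In the plane, $J^{-1}$ induces an odd homeomorphism of the circle, so all kernels are convex. If $E$ is nonseparable, then by a theorem of Lindenstrauss \cite{L} the reflexive space $(E,\si)$ has a contractive linear projection $Q$ onto a separable subspace of dimension at least two. The subspace $C=\ker Q$ is nontrivial and $P^\si_C=I-Q$, so its kernel is convex.
\end{remark}

\section{The aperture of the convex kernels}

We now take $E=\R^n$, $n\ge3$, and show that Proposition \ref{pos}(ii) has the right order. Lemma \ref{curve} is replaced by a quantitative statement.

\begin{lemma}\label{chord}
Let $B\ne\R^n$ be a closed convex cone with $\ap(B)>\delta>0$, and let $N\ge2$ be an integer. Then there are $y\in B$ and unit vectors $e,w,b$ such that
\begin{gather*}
|y-e|\le\delta/2,\qquad w\perp e,\qquad y+tw\in B\quad\text{for }0\le t\le\frac\delta{2N},\\
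b\in B\cc,\qquad\lng b,y\rng=0,\qquad|\lng b,w\rng|\le\frac{2\pi}N.
\end{gather*}
\end{lemma}

\begin{proof}
Let $e$ be a unit vector on the boundary of $B$. Some vector of $B$ spans a line at an angle at least $\delta/2$ from $\R e$. By convexity there is a unit vector $w_0\perp e$ with $e+tw_0\in B$ for $0\le t\le\delta/2$. If $B$ lies in a hyperplane, take $y=e$ and $w=w_0$, and let $b$ be a unit normal of that hyperplane.

Otherwise choose a two-dimensional affine plane $Z\subseteq e+e^\perp$ which contains $e+\R w_0$ and an interior point of $B$. Then $e$ is a relative boundary point of $B\cap Z$. For $j=1,\dots,N$, the circle in $Z$ with center $e$ and radius $j\delta/(2N)$ meets both $B$ and its complement. So it contains a boundary point $y_j$ of $B$.

Let $b_j$ be a unit outer normal of $B$ at $y_j$. Its component parallel to $Z$ is nonzero, since $Z$ meets the interior of $B$. Denote the normalized component by $\nu_j$. There are $i\ne j$ with $|\nu_i-\nu_j|\le2\pi/N$. Put $y=y_j$, $b=b_j$ and $w=(y_i-y_j)/|y_i-y_j|$. Then $|y_i-y_j|\ge\delta/(2N)$ and $\lng\nu_j,w\rng\le0\le\lng\nu_i,w\rng$. Hence $|\lng b,w\rng|\le|\lng\nu_j,w\rng|\le2\pi/N$.
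\end{proof}

Denote by $\Nn_L$ the set of norms in $\Nn$ for which $H''$ is $L$-Lipschitz on the unit sphere, and by $\mathcal P_d$ the set of norms in $\Nn$ for which $\si^d$ is a polynomial.

\begin{theorem}\label{rate}
Let $n\ge3$. There are constants $c_1,c_2>0$, depending only on $n$, such that for every $L\ge1$ and every even $d\ge2$,
\[\frac{c_1}L\le\inf_{\si\in\Nn_L}\ap(\si)\le\frac{c_2}L,\qquad\frac{c_1}d\le\inf_{\si\in\mathcal P_d}\ap(\si)\le\frac{c_2}d.\]
\end{theorem}

\begin{proof}
Implied constants may depend on $n$.

\emph{The lower bounds.} If $\si\in\Nn_L$, then $H''$ is $2L$-Lipschitz on $\{|x|\ge1/2\}$. Proposition \ref{pos}(ii) applies with $8L$ in place of $L$.

Let $\si\in\mathcal P_d$, $p=\si^d$ and $u=\log H=(2/d)\log p-\log2$. The first and second derivatives of $u$ are $O(1)$ on $[1/2,3]^n$, because $\si\in\Nn$. Each second derivative is a quotient of polynomials of degree at most $2d$. On a coordinate segment of the cube $[1,2]^n$ it is therefore constant or takes each value at most $2d$ times, so its variation there is $O(d)$. By Fubini's theorem, the function
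\[G=\sum_{i,j,k}(\partial_i\partial_j\partial_ku)^2\]
satisfies $\int_{[1,2]^n}\sqrt G=O(d)$. Hence, for a suitable $\kappa=\kappa(n)$, the polynomial $q=p^6(G-\kappa^2d^2)$ is negative on a subset of the cube of volume at least $1/2$. Its degree is at most $6d$.

By Wongkew's theorem, some point of this subset is the center of a ball of radius $c/d$, with $0<c=c(n)<1$, on which $q$ has no zero. On this ball $G<\kappa^2d^2$, and so $H'''=O(d)$. After a dilation, Proposition \ref{pos}(ii) applies with $L=O(d)$.

\emph{The examples.} Let $\xi_1,\dots,\xi_m$ be a $1/5$-net of the unit sphere. For any unit vectors $b,w$ there is an index $j$ with
\begin{equation}\label{net}
|\lng\xi_j,b\rng|\ge\tfrac12,\qquad|\lng\xi_j,w\rng|\ge\tfrac12,
\end{equation}
because one of the vectors $(b\pm w)/|b\pm w|$ has this property with $1/\sqrt2$ in place of $1/2$. Put $c_3=2c_0(200\pi)^2+4c_0$, and fix an integer $M>2c_3+1$.

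For large even $d$, let $\ell$ be the largest even integer not exceeding $dM^{-2m}$. Define
\[\lambda_j=M^{2j}\ell,\qquad\ve_j=M^{-j},\qquad g=\sum_{j=1}^m\ve_j\lambda_j^{-2}\cos(\lambda_j\vt_{\xi_j}).\]
Each $\lambda_j$ is even, has order $d$, and is at most $d$. So $p_d=|x|^d(1+dg)$ is a form of degree $d$. On the shell $1/2\le|x|\le2$, \eqref{bern} gives $g^{(i)}=O(d^{i-2})$ for $0\le i\le3$. In particular $p_d>0$ off the origin for large $d$. We have
\[H_d:=\tfrac12p_d^{2/d}=\frac{|x|^2}2+\sum_{j=1}^m\ve_jf_{\xi_j,\lambda_j}+R_d,\qquad R_d=|x|^2\psi(g),\]
where $\psi(t)=\frac12(1+dt)^{2/d}-\frac12-t$. For $t=O(d^{-2})$, the values of $\psi,\psi',\psi'',\psi'''$ are $O(d^{-3})$, $O(d^{-1})$, $O(d)$, $O(d^2)$, respectively. By the chain rule, $R_d^{(i)}=O(d^{i-3})$ on the shell for $0\le i\le3$. Thus, for large $d$, on the shell,
\begin{equation}\label{Hd}
J_dx=x+O(1/d),\qquad\|H_d''-I\|\le\tfrac15,\qquad H_d'''=O(d),
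\end{equation}
where $J_d=\nabla H_d$. So $\si_d=p_d^{1/d}$ belongs to $\mathcal P_d$, and to $\Nn_L$ with $L=O(d)$.

It now suffices to prove $\ap(\si_d)=O(1/d)$. This gives both upper bounds for large $d$ and $L$, and the Euclidean norm serves for the remaining values.

\emph{The upper bound.} Suppose that $d\ap(\si_d)\to\infty$ along a subsequence. By \eqref{Hd}, $J_d$ changes apertures by $O(1/d)$. So there are closed convex cones $B_d\ne\R^n$ with $J_d^{-1}(B_d)$ convex and $d\ap(B_d)\to\infty$. Choose $0<\delta_d<\ap(B_d)$ and integers $N_d\to\infty$ such that $\delta_d\to0$ and $d\delta_d/N_d\to\infty$. Let $y_d,w_d,b_d$ be given by Lemma \ref{chord}. Along a further subsequence,
\[y_d\to x_0,\qquad w_d\to w,\qquad b_d\to b,\]
where $x_0,w,b$ are unit vectors and $w,b\perp x_0$. Fix $j$ as in \eqref{net}. Then $\xi_j\notin\R x_0$, and the inner products of the unit vector $\nabla\vt_{\xi_j}(x_0)$ with $b$ and with $w$ are at least $1/2$ in absolute value.

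Put $t=20\pi/\lambda_j$. For large $d$ we have $t\le\delta_d/(2N_d)$, and so $y_d+tw_d\in B_d$. Let
\[x_d=J_d^{-1}y_d,\qquad x_d'=J_d^{-1}(y_d+tw_d).\]
Both points tend to $x_0$. Since $J_d-I$ is $1/5$-Lipschitz, $|x_d'-x_d|\le5t/4$ and $|x_d'-x_d-tw_d|\le t/4$. Therefore
\[\lambda_j|\vt_{\xi_j}(x_d')-\vt_{\xi_j}(x_d)|\ge\lambda_jt\left(\tfrac12-\tfrac14-o(1)\right)=5\pi-o(1).\]
So Lemma \ref{wave} applies to the $j$-th wave, with $2|\beta|\ge1$ and $\diam\Omega_d\le200\pi/\lambda_j$.

The first term of \eqref{obs} is $t|\lng w_d,b_d\rng|=o(1/d)$. By \eqref{gap}, the second is at most
\[\frac{2c_0(200\pi)^2}{\lambda_j^2}\sum_{i<j}\ve_i\lambda_i+4c_0\sum_{i>j}\frac{\ve_i}{\lambda_i}+O(d^{-2})\le\frac{c_3}{M-1}\cdot\frac{\ve_j}{\lambda_j}+O(d^{-2}).\]
Since $\ve_j/\lambda_j$ has order $1/d$, \eqref{obs} yields $c_3/(M-1)\ge1$. This contradicts the choice of $M$.
\end{proof}

\begin{remark}
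The lower bound for $\Nn_L$ holds with an absolute constant. We have not tried to optimize the dependence of the other constants on $n$. The lower bound of order $1/d$ uses the Hessian bounds which define $\Nn$, and we do not claim it for all polynomial norms.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BG} A. P. Bosznay and B. M. Garay, On norms of projections, \emph{Acta Sci. Math. (Szeged)} 50 (1986), 87--92.

\bibitem{FN} O. P. Ferreira and S. Z. N\'emeth, Generalized projections onto convex sets, \emph{J. Global Optim.} 52 (2012), 831--842.

\bibitem{J} V. Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1997.

\bibitem{KKL} A. A. Khan, D. Kong and J. Li, Dual and generalized dual cones in Banach spaces, \emph{Optim. Lett.} 19 (2025), 389--412.

\bibitem{L} J. Lindenstrauss, On nonseparable reflexive Banach spaces, \emph{Bull. Amer. Math. Soc.} 72 (1966), 967--970.

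\bibitem{M} J. J. Moreau, D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires, \emph{C. R. Acad. Sci. Paris} 255 (1962), 238--240.

\bibitem{N1} A. B. N\'emeth, In which Banach spaces is the polar of every convex cone convex, arXiv:2507.22739, 2025.

\bibitem{N2} A. B. N\'emeth, The metric geometry of subspaces and convex cones of the Banach space revisited, arXiv:2511.19382, 2025.

\bibitem{NN} A. B. N\'emeth and S. Z. N\'emeth, About the kernel of the strongly quasiconvex function generated projection, \emph{Optimization} 75 (2026), 3273--3293. Theorem numbers refer to arXiv:2504.20773.

\bibitem{NN2} A. B. N\'emeth and S. Z. N\'emeth, Converses of Moreau's decomposition theorem, arXiv:2610.22106, 2026.

\bibitem{P} B. T. Polyak, Convexity of nonlinear image of a small ball with applications to optimization, \emph{Set-Valued Anal.} 9 (2001), 159--168.

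\bibitem{W} R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, \emph{Pacific J. Math.} 159 (1993), 177--184.

\end{thebibliography}

\end{document}
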